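# When Can Every Outcome Proxy Be Invalid? Two Treatment Arms versus Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proximal causal inference removes hidden confounding by means of two kinds of proxies. Treatment-inducing confounding proxies (TCPs) must not affect the outcome directly, and outcome-inducing confounding proxies (OCPs) must not respond to treatment. Rakshit, Shi and Tchetgen Tchetgen (2025) showed that in a linear model it is enough for a majority of each kind to be valid. We determine how far these two majority rules can be relaxed in a nonparametric model for their causal diagram. The model assumes at least three TCPs and two OCPs, conditional independence of the proxies, completeness and bridge conditions, and one of three measurement conditions, for instance Gaussian error in one TCP. The answer depends on the number of treatment arms. With two arms and a majority of valid TCPs, the average treatment effect is identified even if treatment affects every OCP. With three or more arms, a majority of valid OCPs is necessary, and the counterexample has linear proxy and outcome equations with Gaussian errors. The TCP majority is necessary for any number of arms. Finally, in a two-arm linear Gaussian submodel, losing the OCP majority changes the minimax rate from $n^{-1/2}$ to $(\log n)^{-1/2}$.

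## 1 Introduction

Adjustment for measured covariates recovers a causal effect only when those covariates capture the confounding. Often the main confounder is a state, such as severity of illness, that is recorded only through noisy markers. Proximal causal inference (PCI) treats such markers as proxies and identifies the effect from exclusion restrictions on them (Miao et al., 2018; Tchetgen Tchetgen et al., 2024). The restriction on OCPs is hard to defend when markers are recorded after treatment has begun.

To see what that restriction does, consider the linear equations behind Rakshit et al. (2025), with outcome $Y$, treatment $D$, TCPs $\mathbf Z$, OCPs $W_k$ and confounder $U$:

$$
\mathbb E(Y\mid D,\mathbf Z,U)=\beta D+\boldsymbol\alpha^\intercal\mathbf Z+\beta_uU,\qquad
\mathbb E(W_k\mid D,\mathbf Z,U)=\xi_kD+\eta_kU. \tag{1}
$$

A valid OCP has $\xi_k=0$. Replacing $U$ by $U+aD$ preserves the form of (1), but turns $\beta$ into $\beta-a\beta_u$ and $\xi_k$ into $\xi_k-a\eta_k$. Valid OCPs thus serve to put the confounder on the same scale in all treatment arms. If only (1) is assumed, nothing else can do this.

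The causal diagram in Figure 1 of that paper says more than (1), because it makes the TCPs independent given $U$. Under regularity conditions, the TCPs alone then determine the law of $(U,\mathbf Z)$ up to a relabeling of $U$. Any further, arm-specific relabeling must leave this law unchanged. Whether some treatment mechanism can achieve that turns out to depend on whether there are two arms or three.

## 2 Main Contributions and Related Works

Majority rules come from the literature on invalid instruments (Kang et al., 2016). Rakshit et al. (2025) brought them to PCI, required one for each kind of proxy, and proposed the nonparametric case as future work. Yu et al. (2025) allow invalid TCPs nonparametrically, but take the OCPs to be valid. Jung (2026) uses a plurality rule over blocks of pretreatment proxies, where a valid block is conditionally independent of treatment. Saha et al. (2026) dispense with proxy roles for a categorical confounder, using parametric treatment and outcome models.

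Closest to our question is Deaner (2022), who builds on Hu and Schennach (2008). He observes that without a proxy excluded from treatment, the latent structure is recovered only up to a separate relabeling in each arm. He then obtains partial, and sometimes point, identification from rank invariance. We give conditions under which the relabelings are forced to agree, with neither a valid OCP nor rank invariance.

We also draw on discrepancy theory. Liu, Sah and Sawhney (2021) noted that parity prevents a random walk with steps $\pm1$ from preserving a Gaussian law, and they constructed such a walk with steps $0,\pm1$. Our Proposition 2 extends the parity obstruction from translations to general pairs of maps, and our minimax lower bound uses their alternating series.

Our contributions, all under Assumptions 1–5 below, are as follows.

1. **PCI with no valid OCP.** For a binary treatment, a majority of valid TCPs identifies the average effect (Theorem 1). If one TCP has Gaussian error, the confounder may be multivariate and no monotonicity is needed.
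2. **The cost of losing the OCP majority.** In a linear Gaussian submodel, the minimax rate is $n^{-1/2}$ with the majority and $(\log n)^{-1/2}$ without it (Theorem 2).
3. **The exact identification region.** The OCP majority is necessary as soon as there are three arms, and the TCP majority is always necessary (Theorem 3).

Our model and (1) are not nested. We drop linearity, but use conditional independences that appear in the diagram and simulations of Rakshit et al. and are not assumed in their theorems.

## 3 Notation

The treatment takes values in $\{0,\dots,K-1\}$, with potential outcomes $Y^{(d)}$. The target is $\beta=\mathbb E(Y^{(1)}-Y^{(0)})$. We observe $Y$, $D$, $\mathbf Z=(Z_1,\dots,Z_{p_z})$ and $\mathbf W=(W_1,\dots,W_{p_w})$, where $p_z\ge3$ and $p_w\ge2$. Each proxy may be a vector, and $Y$ and $\mathbf W$ have finite second moments.

The confounder $U$ takes values in a Borel subset of a Euclidean space. Its dimension and its law $\nu$ are unknown. We write $\mathbf Z_{-j}$ for $\mathbf Z$ without $Z_j$, and $\overset d=$ for equality in law.

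## 4 Binary Treatment

We state the model for general $K$, since Section 5 uses it too. Put

$$
\mu_d(U,\mathbf Z)=\mathbb E(Y\mid U,\mathbf Z,D=d),\quad
\lambda(U)=\mathbb E(Z_1\mid U),\quad
\tau_{kd}(U)=\mathbb E(W_k\mid U,D=d).
$$

**Definition 1.** TCP $j$ is *valid* if no $\mu_d$ depends on $Z_j$. OCP $k$ is *valid* if $\tau_{kd}$ does not depend on $d$.

### 4.1 Identifiability with No Valid OCP

We make the following assumptions.

1. *Latent exchangeability.* $Y=Y^{(D)}$. For each $d$, $Y^{(d)}$ is integrable, $Y^{(d)}\perp D\mid U,\mathbf Z$, and $P(D=d\mid U,\mathbf Z)>0$.
2. *Independent measurement.* $Z_1,\dots,Z_{p_z}$ are independent given $U$. Also, $\mathbf Z,W_1,\dots,W_{p_w}$ are independent given $(U,D)$.
3. *Completeness.* If $g$ is square integrable and $\mathbb E\{g(U)\mid Z_3\}=0$, then $g=0$ a.s. For every $j$ and $d$, if $g$ is square integrable given $D=d$ and $\mathbb E\{g(U,\mathbf Z_{-j})\mid\mathbf Z,D=d\}=0$, then $g=0$ a.s.
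4. *Relevance and bridges.* The maps $\lambda$ and $\tau_{kd}$ are one-to-one. The moment generating functions of $Z_1$ and $W_1$ are finite near zero. For all polynomials $Q$ and all $d$, there are square-integrable $b(Z_2)$ and $b_d(W_2)$ with
$$
\mathbb E\{b(Z_2)\mid U\}=Q(\lambda(U)),\qquad \mathbb E\{b_d(W_2)\mid U,D=d\}=Q(\tau_{1d}(U)).
$$
5. *Measurement condition.* At least one of the following holds.
   - (a) For some $j$, $Z_j\mid U\sim N(\ell(U),\Sigma)$, with $\ell$ one-to-one and $\Sigma$ positive definite, both unknown.
   - (b) $U$ is scalar with support $\mathbb R$, and $\lambda$ and all $\tau_{1d}$ are real, continuous and strictly increasing.
   - (c) $U$ is discrete, and for each of its values $u$, the event $P(U=u\mid\mathbf Z)>1/2$ has positive probability.

Assumption 3 is the nonparametric form of the requirement that each TCP be relevant given the others. Assumption 4 holds, for example, when

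$$
Z_j=U+\epsilon_j^z,\qquad W_k=c_{kD}+\eta_{kD}\,h_D(U)+\epsilon_k^w,
$$

where the $h_d$ are arbitrary one-to-one maps, $\eta_{kd}\ne0$, the errors are independent, and all variables have exponential moments. The reason is that convolution with an error law is a bijection on polynomials.

Let $\mathcal M(K,s_z,s_w)$ be the class of models satisfying Assumptions 1–5 with at most $s_z$ invalid TCPs and at most $s_w$ invalid OCPs, where $s_z$ and $s_w$ are integers. We call $\beta$ *identified* in a class if any two members with the same observed law have the same $\beta$.

**Theorem 1.** *If $s_z<p_z/2$, then $\beta$ is identified in $\mathcal M(2,s_z,p_w)$.*

Thus every TCP may influence treatment, and every OCP may respond to treatment and influence the outcome. The invalid TCPs may interact with $D$ and $U$, and their identities need not be known. No genericity condition is imposed.

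Two examples, verified in Appendix A.4, show limits to weakening the assumptions. Both have $K=2$ and no invalid TCP.

**Example 1 (two independent OCPs are needed).** Let $U$ be a fair bit, and let each binary $Z_j$ equal $U$ with probability $3/4$, independently. Set $P(D=1\mid U,\mathbf Z)=P(U=1\mid\mathbf Z)$. Let $U'$ equal $D$ or $U$ according to a fair coin, and let $Y$ and every $W_k$ equal $U'$. With confounder $U$ the effect is $1/2$, and with confounder $U'$ it is $0$. Only the mutual independence of the $W_k$ fails. In particular, a single invalid OCP is not enough.

**Example 2 (Assumption 5 is needed).** Let $U$ take values in the integers modulo 3, with $P(U=1)\ne P(U=2)$. Suppose that $P_z(u)=P(U=u\mid\mathbf Z=z)$ is always below $1/2$, and set

$$
P(U=u,D=0\mid z)=\tfrac12-P_z(u+1),\qquad P(U=u,D=1\mid z)=\tfrac12-P_z(u-1).
$$

Let the OCPs be noisy copies of $U'=U+2D-1$, and let $Y=\mathbf 1\{U'=0\}$. For suitable TCPs, both $U$ and $U'$ satisfy Assumptions 1–4, and they give different effects. The same example shows that the constant $1/2$ in 5(c) cannot be lowered.

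### 4.2 Aligning the Confounder across Arms

We call $T_0,\dots,T_{K-1}$ *relabelings* if they are Borel bijections of a common set of $\nu$-probability one, and they and their inverses preserve $\nu$-null sets.

**Proposition 1.** *Suppose that two models, with confounders $U$ and $U'$, satisfy Assumptions 1–4 and have the same observed law. After a one-to-one recoding of $U'$, there are relabelings $T_d$ such that $(U',\mathbf Z,D)\overset d=(T_D(U),\mathbf Z,D)$ and*

$$
(T_D(U),\mathbf Z)\overset d=(U,\mathbf Z). \tag{2}
$$

*If both models satisfy 5(b), the $T_d$ are increasing homeomorphisms of $\mathbb R$.*

Equation (2) is a stationarity condition. For each $z$, the law of $U$ given $\mathbf Z=z$ is invariant under the Markov chain that moves from $u$ to $T_d(u)$ with probability $P(D=d\mid u,z)$. The main step of the paper shows that such a chain cannot move if it has only two moves available.

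**Proposition 2.** *Let $K=2$ and let Assumptions 1, 3 and 5 hold. Let $T_0,T_1$ be relabelings, taken to be increasing homeomorphisms in case 5(b). Then (2) implies $T_0(U)=T_1(U)=U$ a.s.*

In cases (a) and (b), stationarity forces each moving point to lie strictly between its two images, and also between its two preimages. Alternating $T_1$ and $T_0^{-1}$ therefore traces a monotone path along a line. Completeness requires the even and odd points of this path to meet, which monotonicity forbids.

### 4.3 Estimation of the Causal Effect

Identification without the OCP majority comes at a statistical price, even in the simplest design. Let $K=2$ and

$$
Z_j=U+\epsilon_j^z,\qquad W_k=c_k+\xi_kD+U+\epsilon_k^w,\qquad Y^{(d)}=c_0+\beta d+U+\epsilon^y. \tag{3}
$$

Here $U$ and the errors are independent standard normals, and $(\boldsymbol\epsilon^w,\epsilon^y)$ is independent of $(U,\mathbf Z,D)$.

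Let $\mathcal L(s_w)$ consist of these models with $|\beta|\le1$, at most $s_w$ nonzero $\xi_k$, and any treatment mechanism satisfying Assumptions 1 and 3 and $1/4\le P(D=1)\le3/4$. Then $\mathcal L(s_w)\subset\mathcal M(2,0,s_w)$. For $n$ independent observations, put

$$
\mathcal R_n=\inf_{\widehat\beta}\sup_{\mathcal L(s_w)}\mathbb E|\widehat\beta-\beta|,\qquad v=\frac1{p_z+1},\qquad w=\frac1{p_w+1}.
$$

**Theorem 2.** *Fix $p_z$ and $p_w$. If $s_w<p_w/2$, then $\mathcal R_n\asymp n^{-1/2}$. If $s_w\ge p_w/2$, then*

$$
\pi\sqrt v\ \le\ \liminf_{n\to\infty}\sqrt{\log n}\,\mathcal R_n\ \le\ \limsup_{n\to\infty}\sqrt{\log n}\,\mathcal R_n\ \le\ \pi\sqrt{v+w}.
$$

The first rate is attained by a median over OCPs, as in Rakshit et al. (2025). The second shows that having exactly half of the OCPs valid gives the same rate as having none. The two constants differ by a factor of at most $\sqrt2$ when $p_w\ge p_z$. The lower bound is a worst-case statement, obtained from mechanisms under which $D$ is almost independent of $\mathbf Z$.

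## 5 Three or More Treatment Levels

A third arm allows the chain to stay where it is, and this removes the parity obstruction. For $(U,\mathbf Z)$ as in (3), write

$$
m=v\sum_jZ_j,\qquad R=U-m.
$$

Then $R\sim N(0,v)$ is independent of $\mathbf Z$. Let $\varphi$ denote its density.

**Example 3.** Let $K\ge3$, and give the arms doses $t(0)=-1$, $t(1)=1$ and $t(d)=0$ for $d\ge2$. Fix any $a>0$. Put $\kappa(m)=1/4$ for $m>0$ and $\kappa(m)=1/8$ otherwise, and let

$$
P\{t(D)=\pm1\mid U,\mathbf Z\}=\kappa(m)\,\varphi(R\pm a)/\varphi(0).
$$

The remaining arms share the remaining probability equally. Put $U'=U+a\,t(D)$.

The construction satisfies detailed balance, as in Metropolis et al. (1953). Given $\mathbf Z$, the density of $(U'-m,\,t(D))$ at $(x,\pm1)$ is $\kappa(m)\varphi(x\mp a)\varphi(x)/\varphi(0)$. This is also the density of $(R,\,t(D))$ at $(x,\mp1)$. Hence $(U',\mathbf Z,D)$ has the law of $(U,\mathbf Z,D)$ with arms 0 and 1 exchanged.

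Now take a set $B$ of $\lfloor p_w/2\rfloor$ indices and independent standard normal errors, and let

$$
W_k=U'+\epsilon_k^w\ \ (k\in B),\qquad W_k=U+\epsilon_k^w\ \ (k\notin B),\qquad Y=U'+\epsilon^y.
$$

With confounder $U$, the OCPs in $B$ are invalid and $\beta=2a$. With confounder $U'$, the other OCPs are invalid and $\beta=0$. Both explanations satisfy (1), with the dose as treatment.

**Theorem 3.** *For every $K\ge2$, $\beta$ is identified in $\mathcal M(K,s_z,s_w)$ if and only if*

$$
s_z<p_z/2\qquad\text{and}\qquad\big(K=2\ \text{ or }\ s_w<p_w/2\big).
$$

The necessity of the TCP majority is consistent with Yu et al. (2025). Their bridge condition excludes interactions between treatment and invalid TCPs, and our counterexample has such an interaction.

## 6 Conclusion

Under Assumptions 1–5, the two majority rules play different roles. The TCP majority is always needed for identification, whereas the OCP majority is needed only when there are at least three arms. With two arms it can be dropped entirely, but no estimator then has a uniform polynomial rate, even in the linear Gaussian submodel. We have constructed an estimator only for that submodel. Estimation in the full nonparametric model remains open.

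## Appendix A: Proofs

We use two standard facts about Borel subsets of Euclidean spaces (Kechris, 1995, Section 15). A one-to-one Borel map has a Borel image and a Borel inverse. Every such set admits a one-to-one Borel map $\iota$ into $[1,2]$.

### A.1 Proof of Proposition 1

The following lemma is a version of the classical three-measurement principle (Kotlarski, 1967; Hu and Schennach, 2008). Its proof is a moment recursion in the spirit of Hausman et al. (1991).

**Lemma 1.** *Consider two models, with latent variables $V$ and $V'$, for the same law of $(X_1,X_2,X_3)$. In each, suppose that the $X_i$ are independent given the latent variable, and that $X_3$ is complete for it in the sense of Assumption 3. Let $X_1$ have a finite moment generating function near zero, and put $M=\mathbb E(X_1\mid V)$ and $M'=\mathbb E(X_1\mid V')$. If every polynomial in $M$ equals $\mathbb E\{b(X_2)\mid V\}$ for some square-integrable $b(X_2)$, then $(M,X_3)\overset d=(M',X_3)$.*

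*Proof.* By Jensen's inequality, $M$ and $M'$ have finite moment generating functions near zero. For each multi-index $r$, choose $b_r$ with $\mathbb E\{b_r(X_2)\mid V\}=M^r$, taking $b_0=1$. Let $e_i$ be a unit multi-index. Conditional independence in the first model gives

$$
\mathbb E\{b_{r+e_i}(X_2)-b_r(X_2)X_{1i}\mid X_3\}=0.
$$

This identity involves only observed variables, so it also holds in the second model.

Suppose inductively that $\mathbb E\{b_r(X_2)\mid V'\}=M'^{\,r}$. Then $\mathbb E\{b_{r+e_i}(X_2)\mid V'\}-M'^{\,r+e_i}$ is square integrable and has mean zero given $X_3$, so it vanishes. Consequently, for every $r$ and every Borel set $C$,

$$
\mathbb E\{M^r\mathbf 1_C(X_3)\}=\mathbb E\{b_r(X_2)\mathbf 1_C(X_3)\}=\mathbb E\{M'^{\,r}\mathbf 1_C(X_3)\}.
$$

Finite measures with exponential moments are determined by their moments, which proves the lemma. ∎

Apply Lemma 1 to $(Z_1,Z_2,Z_3)$ and recode $U'$ as $\lambda^{-1}(\lambda'(U'))$. Recoding preserves Assumptions 1–4, and now $(U',Z_3)\overset d=(U,Z_3)$.

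For bounded $f$, consider the functions $u\mapsto\mathbb E\{f(\mathbf Z_{-3})\mid U=u\}$ and $u\mapsto\mathbb E\{f(\mathbf Z_{-3})\mid U'=u\}$. Both have conditional mean $\mathbb E\{f(\mathbf Z_{-3})\mid Z_3\}$ given $Z_3$, so they coincide by completeness. With Assumption 2, this gives $(U',\mathbf Z)\overset d=(U,\mathbf Z)$.

Next apply Lemma 1 to $(W_1,W_2,\mathbf Z)$ given $D=d$, and put $T_d=(\tau'_{1d})^{-1}\circ\tau_{1d}$. This gives $(U',\mathbf Z,D)\overset d=(T_D(U),\mathbf Z,D)$, and hence (2).

By positivity, the laws of $U$ and $U'$ given $D=d$ have the same null sets as $\nu$. So $T_d$ is a Borel bijection between two sets of probability one, and it preserves null sets in both directions. The points at which all finite compositions of the $T_d^{\pm1}$ are defined form an invariant set of probability one, as required.

Under 5(b), the ranges of $\lambda$ and $\lambda'$ both equal the interior of the support of $\lambda(U)$. The recoding is therefore an increasing homeomorphism of $\mathbb R$. The same reasoning applies to $\tau_{1d}$ and $\tau'_{1d}$, and so to $T_d$. ∎

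### A.2 Proof of Proposition 2

By (2), every bounded Borel function $h$ satisfies

$$
\mathbb E\{h(T_DU)-h(U)\mid\mathbf Z\}=0. \tag{4}
$$

**Step 1: almost every point is fixed by both maps or by neither.** Let $F=\{u:T_0u=u\}$ and $h=\iota\mathbf 1_F$. Since $T_0$ is one-to-one, $h\circ T_0=h$. Thus (4) reduces to

$$
\mathbb E\{h(T_1U)-h(U)\mid\mathbf Z,D=1\}=0.
$$

Completeness and positivity give $h\circ T_1=h$ a.e., so $T_1$ fixes almost every point of $F$. The argument is symmetric in the two arms.

This settles case (c). Indeed, (2) gives

$$
P(U=u\mid\mathbf Z)\le P(U\in\{T_0u,T_1u\}\mid\mathbf Z).
$$

A point fixed by neither map would therefore have posterior probability at most $1/2$ almost surely.

**Step 2: betweenness.** In cases (a) and (b), we show that almost every $u$ satisfies

$$
u\in[T_0u,\,T_1u]\qquad\text{and}\qquad u\in[T_0^{-1}u,\,T_1^{-1}u], \tag{5}
$$

where brackets denote the closed segment joining two points.

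In case (b), suppose that both $T_du$ exceed $u$. Then $u_*=\max_dT_d^{-1}u<u$, and

$$
P(U\le u)=P(T_DU\le u)\le P(U\le u_*),
$$

which contradicts full support. Likewise, the $T_du$ cannot both be below $u$. The second inclusion follows because $T_d^{-1}u-u$ and $T_du-u$ have opposite signs.

In case (a), recode $U$ as $\Sigma^{-1/2}\ell(U)$. Then $X=\Sigma^{-1/2}Z_j$ has conditional density $\gamma(x-u)$, where $\gamma$ is the standard normal density. For Borel sets $A$ and $C$, (2) gives

$$
P(U\in A,X\in C)\le\sum_dP(T_DU\in T_dA,\,X\in C)=\sum_dP(U\in T_dA,\,X\in C).
$$

Let $J_d$ be the density of the measure $A\mapsto\nu(T_dA)$ with respect to $\nu$. For almost every $u$, and by continuity for all $x$, it follows that

$$
\gamma(x-u)\le\sum_dJ_d(u)\,\gamma(x-T_du).
$$

If $u\notin[T_0u,T_1u]$, choose $\theta$ with $\theta^\intercal(T_du-u)<0$ for both $d$. Put $x=u+t\theta$ and let $t\to\infty$. The ratio of the right side to the left side tends to zero, a contradiction.

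The second inclusion follows in the same way from

$$
P(U\in A,X\in C)=P(T_DU\in A,X\in C)\le\sum_dP(U\in T_d^{-1}A,\,X\in C).
$$

**Step 3: parity.** Discard the exceptional null sets of Steps 1 and 2, together with their images under the countable group generated by $T_0$ and $T_1$. Call a point *moving* if neither map fixes it. The moving points form an invariant set, and each lies strictly inside both segments in (5).

For a moving point $u$ and $k\in\mathbb Z$, define

$$
x_{2k}=(T_0^{-1}T_1)^ku,\qquad x_{2k-1}=T_0x_{2k}.
$$

Then $x_{2k+1}=T_1x_{2k}$. The neighbors of an even term are its two images, and the neighbors of an odd term are its two preimages. Every term thus lies strictly between its neighbors, so $(x_k)$ is strictly monotone along a line.

Put $S=T_1T_0^{-1}$. The odd terms form the $S$-orbit of $T_0u$, while $u=x_0$. Hence

$$
\text{the $S$-orbits of $u$ and $T_0u$ are disjoint for every moving point $u$.} \tag{6}
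$$

We have also shown that the $S$-orbit of every moving point is strictly monotone along a line.

For a coordinate $i$ and a rational number $q$, let

$$
A_{iq}=\{y:\min(y_i,(Sy)_i)\le q<\max(y_i,(Sy)_i)\}.
$$

Each $S$-orbit meets $A_{iq}$ at most once, and the orbit of each moving point meets some $A_{iq}$. The function

$$
h_{iq}(y)=\sum_{k\in\mathbb Z}\iota(S^ky)\,\mathbf 1\{S^ky\in A_{iq}\}
$$

is therefore bounded, Borel and $S$-invariant. Since $T_1=ST_0$, we have $h_{iq}(T_DU)=h_{iq}(T_0U)$.

By (4) and completeness of $Z_3$, almost surely $h_{iq}(T_0U)=h_{iq}(U)$ for all $(i,q)$. If $U$ were a moving point, we could choose $(i,q)$ for which this common value is positive. Since $\iota$ is one-to-one, the orbits of $U$ and $T_0U$ would then share a point, contrary to (6). So the moving points form a null set. ∎

### A.3 Proof of Theorem 1

Take two members of the class with the same observed law. If either satisfies 5(a) or 5(c), let it be the one with confounder $U$. Otherwise both satisfy 5(b). Propositions 1 and 2 give

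$$
(U',\mathbf Z,D)\overset d=(U,\mathbf Z,D). \tag{7}
$$

Since $2s_z<p_z$, some TCP $j$ is valid in both models. Then $\mu_d-\mu_d'$ is a function of $(U,\mathbf Z_{-j})$. It is square integrable given $D=d$ and has mean zero given $(\mathbf Z,D=d)$. By completeness and positivity, it vanishes almost surely. Hence $\mathbb EY^{(d)}=\mathbb E\mu_d(U,\mathbf Z)$ is the same in both models. ∎

### A.4 Verification of Examples 1 and 2

In Example 1, $P(U'=1\mid\mathbf Z)=P(U=1\mid\mathbf Z)$, so $(U',\mathbf Z)\overset d=(U,\mathbf Z)$. Given $(\mathbf Z,D=d)$, the two confounders equal 1 with probabilities $P(U=1\mid\mathbf Z)$ and $\{d+P(U=1\mid\mathbf Z)\}/2$. Both probabilities change with every $Z_j$, which gives completeness. Bridges exist because every function of a bit is affine. Condition 5(c) holds on the events where all $Z_j$ agree.

In Example 2, call a variable a *$\theta$-copy* of $V$ if it equals $V$ with probability $\theta$ and is otherwise uniform on $\{0,1,2\}$. For $0<\theta<1$, its transition matrix is invertible and its conditional mean is one-to-one.

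Let the $W_k$ be independent $\tfrac12$-copies of $U'$, and the $Z_j$ independent $\theta_j$-copies of $U$. Given $\varepsilon>0$, first take $\theta_1$ slightly below $1/4$. Then take the other $\theta_j$ small and the law of $U$ close to uniform. All posterior probabilities are then below $1/2$, while $P_z(u)>1/2-\varepsilon$ whenever $z_1=u$.

The two displayed probabilities in the example are positive and sum to $P_z(u)$. Substitution shows that $(U',\mathbf Z,1-D)\overset d=(U,\mathbf Z,D)$. For completeness, fix $z_{-j}$ and note that

$$
\sum_ug(u)\{\tfrac12-P_z(u\pm1)\}=\sum_uP_z(u)\Big\{\tfrac12\sum_yg(y)-g(u\mp1)\Big\}.
$$

If this vanishes for all $z_j$, invertibility makes $g$ a constant $c$ with $c=3c/2$, so $g=0$. The effect is $P(U=2)-P(U=1)\neq0$ with confounder $U$, and it is $0$ with confounder $U'$. ∎

### A.5 Proof of Theorem 2

Here and in A.6 we use the uniqueness of Laplace transforms in the following form.

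**(L)** If the convolution of $g$ with a Gaussian density converges absolutely and vanishes almost everywhere on an interval, then $g=0$ a.e.

All estimators below are clipped to $[-1,1]$, and set to zero when undefined. The event that the treated fraction $\bar D$ lies outside $[1/6,5/6]$ has exponentially small probability, so we work on its complement.

**The majority case.** Let $\widehat\beta_k$ be the difference between the arm means of $Y-W_k$. For a valid OCP, it is normal given the treatments, with mean $\beta$ and variance $O(1/n)$. The median of the $\widehat\beta_k$ lies between the smallest and largest valid estimates, so its risk is $O(n^{-1/2})$. Changing $\beta$ alone by $n^{-1/2}$ gives a Kullback–Leibler divergence of at most $1/2$ between the sample laws. Pinsker's inequality then gives the matching lower bound.

**Upper bound without a majority.** Put

$$
H=w\Big(Y+\sum_kW_k\Big),\qquad \zeta=w\Big(\beta+\sum_k\xi_k\Big),\qquad \sigma^2=v+w.
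$$

The difference between the arm means of $Y-H$ estimates $\beta-\zeta$ with risk $O(n^{-1/2})$, so it remains to estimate $\zeta$. We have $V:=H-m=c+\zeta D+G$ for a constant $c$, where $G\sim N(0,\sigma^2)$ may depend on $D$.

Let $\mathbb E_n$ and bars denote sample means, and put $\delta_n=(\log n)^3/\sqrt n$. Define

$$
\psi_b(t)=\mathbb E_n e^{it\{V-\bar V-b(D-\bar D)\}},\qquad
\mathcal C=\Big\{b:\sup_{|t|\le\log n}|\psi_b(t)-e^{-\sigma^2t^2/2}|\le\delta_n\Big\}.
$$

We estimate $\zeta$ by $(\inf\mathcal C+\sup\mathcal C)/2$.

First,

$$
|\psi_\zeta(t)-e^{-\sigma^2t^2/2}|\le|(\mathbb E_n-\mathbb E)e^{itG}|+|t\bar G|.
$$

The process $(\mathbb E_n-\mathbb E)e^{itG}$ vanishes at $t=0$, and its derivative has mean modulus at most $\sigma/\sqrt n$. The expected supremum of the right side over $|t|\le\log n$ is therefore at most $3\sigma\log n/\sqrt n$. By Markov's inequality, $P(\zeta\notin\mathcal C)\le3\sigma/(\log n)^2$.

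Second, take $b<b'$ in $\mathcal C$ and put $\omega=2\pi/(b'-b)$. Because $D$ is binary,

$$
\psi_{b'}(\omega)=e^{2\pi i\bar D}\psi_b(\omega).
$$

Also $|1-e^{2\pi i\bar D}|\ge1$. So either $\omega>\log n$ or $e^{-\sigma^2\omega^2/2}\le2\delta_n$. In both cases $\omega\ge(1-o(1))\sqrt{\log n}/\sigma$.

The diameter of $\mathcal C$ is thus at most $(2\pi\sigma+o(1))/\sqrt{\log n}$. When $\zeta\in\mathcal C$, the estimation error is at most half of this, which proves the upper bound.

**Lower bound without a majority.** For small $a>0$, define the alternating series of Liu et al. (2021):

$$
f(x)=\begin{cases}\displaystyle\sum_{k\ge1}(-1)^{k-1}\varphi(x+ka),&x\ge-a/2,\\[2mm]
\displaystyle\sum_{k\ge0}(-1)^k\varphi(x-ka),&x<-a/2.\end{cases}
$$

The terms decrease strictly in absolute value, so $f>0$. Let $\rho(x)=\varphi(x)-f(x)-f(x-a)$. By telescoping, $\rho=0$ outside $[-a/2,a/2)$. On that interval, Poisson summation gives

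$$
\rho(x)=\sum_{k\in\mathbb Z}(-1)^k\varphi(x+ka)=\frac2a\sum_{k=1,3,5,\dots}e^{-v\pi^2k^2/(2a^2)}\cos\frac{\pi kx}{a}.
$$

Hence $|\rho|\le\varepsilon_a:=3a^{-1}e^{-v\pi^2/(2a^2)}$ for small $a$.

We also need a lower bound on $f$ near zero. Write either series as $y_1-y_2+y_3-\cdots$. Then

$$
2f=y_1+\sum_{k\text{ odd}}(y_k-2y_{k+1}+y_{k+2}),
$$

and the sum is at most $a\int|\varphi''|$ in absolute value. Thus $f\ge\varphi(0)/3$ on $[-2a,2a]$ for small $a$.

It follows that

$$
q_1(x)=f(x)+\rho(x)/2,\qquad q_0(x)=f(x-a)+\rho(x)/2
$$

are positive, sum to $\varphi$, and each integrate to $1/2$. Let $(R,D)$ be independent of $\mathbf Z$, with density $q_d(x)$ under $P$ and $q_{1-d}(x)$ under $P'$. In both cases $(U,\mathbf Z)$, with $U=m+R$, has the law required by (3).

Under $P$, the pair $(R+a(2D-1),D)$ has densities

$$
q_1(x-a)=q_0(x)+\tfrac12\{\rho(x-a)-\rho(x)\},\qquad
q_0(x+a)=q_1(x)+\tfrac12\{\rho(x+a)-\rho(x)\}
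$$

in arms 1 and 0. Its $\chi^2$ divergence from the law of $(R,D)$ under $P'$ is therefore $O(a\varepsilon_a^2)$.

Choose a set $B$ of OCP indices with $|B|,|B^c|\le s_w$. Complete the two models by

$$
\begin{aligned}
P:&\quad W_k=U+a(2D-1)\mathbf 1\{k\in B\}+\epsilon_k^w,&&Y=U+a(2D-1)+\epsilon^y,\\
P':&\quad W_k=U-a(2D-1)\mathbf 1\{k\notin B\}+\epsilon_k^w,&&Y=U+\epsilon^y.
\end{aligned}
$$

The effects are $2a$ and $0$. The data arise by applying the same Markov kernel to $(R+a(2D-1),D)$ under $P$ and to $(R,D)$ under $P'$.

Fix $\eta>0$ and take $a=\pi\sqrt{v/\{(1+\eta)\log n\}}$. Then $na\varepsilon_a^2=9n^{-\eta}/a\to0$. So the total variation distance between the two sample laws tends to zero.

To enforce Assumption 3, replace $D$ in both models by a fair coin whenever $m>n$. This changes each sample law by at most $nP(m>n)=o(1)$. For every $z_{-j}$, the law of $U$ given $(\mathbf Z,D)$ is now $N(m,v)$ on a half-line of values of $z_j$. Completeness follows from (L), and both models belong to $\mathcal L(s_w)$.

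Finally, every estimator satisfies

$$
\mathbb E_P|\widehat\beta-2a|+\mathbb E_{P'}|\widehat\beta|\ge2a(1-o(1)).
$$

Hence $\mathcal R_n\ge a(1-o(1))$. Letting $\eta\downarrow0$ completes the proof. ∎

### A.6 Proof of Theorem 3

**Sufficiency.** The case $K=2$ is Theorem 1. Suppose that $s_w<p_w/2$, and apply Proposition 1 to two models with the same observed law. Some OCP $k$ is valid in both, with conditional means $\tau_k$ and $\tau_k'$. For each $d$,

$$
\mathbb E\{\tau_k(U)\mid\mathbf Z,D=d\}=\mathbb E(W_k\mid\mathbf Z,D=d)=\mathbb E\{\tau'_k(T_dU)\mid\mathbf Z,D=d\}.
$$

Completeness and positivity give $\tau'_k\circ T_d=\tau_k$ a.e. Since $\tau'_k$ is one-to-one, all the $T_d$ agree a.e. Equation (4) with $h=\iota$, together with completeness of $Z_3$, shows that they are the identity. Thus (7) holds, and the rest of A.3 applies.

**Necessity of the OCP majority for $K\ge3$.** If $s_w\ge p_w/2$, both explanations in Example 3 have at most $s_w$ invalid OCPs and no invalid TCP. Assumptions 1, 2, 4 and 5(a) hold by construction, and (L) gives completeness of $Z_3$. By the symmetry shown in the example, it remains to check completeness within arms for the confounder $U$.

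Fix $z_{-j}$, so that $m$ ranges over $\mathbb R$ as $z_j$ does. At dose $\pm1$, the conditional law of $U$ is $N(m\mp a/2,\,v/2)$, and (L) applies.

At dose 0, a function $g$ with conditional mean zero satisfies $G_0(m)=\kappa(m)G_1(m)$ a.e., where

$$
G_0(m)=\int g(u)\varphi(u-m)\,du,\qquad
G_1(m)=\int g(u)\varphi(u-m)\,\frac{\varphi(u-m+a)+\varphi(u-m-a)}{\varphi(0)}\,du.
$$

Dose 0 always has conditional probability at least $1/2$. So both integrals converge absolutely for almost every $m$, and hence, being Gaussian convolutions, for every $m$. They are therefore real analytic.

The identities $G_0=G_1/4$ and $G_0=G_1/8$ each hold on a half-line, so both hold everywhere. Hence $G_0=0$, and (L) gives $g=0$.

**Necessity of the TCP majority.** If $s_z\ge p_z/2$, choose a set $A$ of TCP indices with $|A|,|A^c|\le s_z$. Generate $(U,\mathbf Z,\mathbf W)$ by (3) with $c_k=\xi_k=0$, so that all OCPs are valid. Let

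$$
P(D=1\mid U,\mathbf Z)=\tfrac12e^{-(U-1)^2/2},
$$

and let the other arms share the remaining probability equally. Assumption 3 follows from (L), applied to $g(u)P(D=d\mid U=u)$.

Put $N=2+p_z+p_w$. Given $(\mathbf Z,\mathbf W,D=1)$, the variable $NU$ is normal with mean $1+\sum_jZ_j+\sum_kW_k$ and variance $N$. Set $Y^{(d)}=0$ for $d\ne1$, and consider the two choices

$$
Y^{(1)}=NU-\sum_{j\in A}Z_j-\sum_kW_k,\qquad\quad Y^{(1)}=1+\sum_{j\notin A}Z_j+\sqrt N\,\epsilon^y.
$$

Both models belong to $\mathcal M(K,s_z,0)$, and they have the same observed law. Their effects are $0$ and $1$. ∎
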